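\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\allowdisplaybreaks

\title[Learning Preferences under Monotonicity Alone]{Learning Preferences under Monotonicity Alone:\\ Minimax Rates for Equal Intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A user who chooses repeatedly between two options tends to return to the one favored in the past. Sadhukhan, Banerjee, Maulik and Roy \cite{SBMR} model this by a monotone function of the past share of an option, which they estimate at rate $N^{-1/3}$ from $N$ independent histories of bounded length. We ask how much can be learned when histories have any length $T$ and the choice probability is an arbitrary function of the two accumulated intensities, non-decreasing in one and non-increasing in the other. For equal intensities, we show that the minimax mean absolute error in predicting the successive choice probabilities of one user, given the complete histories of the other $N-1$, is within absolute constant factors of
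\[
\min\bigg\{\Big(\frac{\log T}{T}\Big)^{1/3},\ \Big(\frac{\log(e+T/N)}{NT}\Big)^{1/4},\ \Big(\frac TN\Big)^{1/2}\bigg\}
\]
for all $N\ge1$ and $T\ge2$. In particular, one long history suffices for consistent prediction, and the worst case over $T$ is of order $N^{-1/3}$. Prediction from one history extends to integer intensities of bounded mean that do not react to the choices. An example with intensities in $\{1,2\}$ shows that it can fail when they do react.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

A listener who keeps playing one kind of music becomes more likely to play it again, and the same is true of a customer who keeps buying one brand. Ants at a fork behave similarly, since each passage adds pheromone to the branch taken. In all these cases the direction of the effect is clear, while its functional form is not.

Statistical treatments of such behavior have supplied a functional form. In the model of \cite{DAGP}, the probability of a branch is an explicit function of the two passage counts. Estimation for parametric models of this kind was developed in \cite{LGS}. There it is observed that one path, however long, does not in general determine the parameter, and many independent paths are used instead. Recently, \cite{SBMR} proposed a non-parametric model, related to the urns of \cite{HLS} and the generalized elephant random walk of \cite{MRS}, in which the probability of an option is an unknown non-decreasing function of its intensity-weighted share of past choices. For $N$ users with histories of bounded length, and under smoothness conditions, they prove that the maximum likelihood estimator converges pointwise at rate $N^{-1/3}$.

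The principle that motivates \cite{SBMR} is that choosing an option makes it more attractive. Their model assumes more than this. It gives the same preference to a user who picked an option twice out of three times and to one who picked it two hundred times out of three hundred. For this reason it does not contain the model of \cite{DAGP}. Their theory also makes no use of long histories. It is natural to ask how far one can go with the principle alone.

We answer this question for equal intensities, with error measured by the mean absolute deviation of the predicted choice probabilities along a user's history. We find the minimax rate for every number of users $N$ and every horizon $T$, including the logarithmic factors. The order $N^{-1/3}$ remains attainable at every horizon, without the share structure or any smoothness, and it cannot be improved when $T$ is of order $N^{1/3}$. At the other extreme, a single user can be predicted with error of order $(\log T/T)^{1/3}$, and further users do not improve this order until there are about $(T/\log T)^{1/3}$ of them.

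Order restrictions by themselves do not explain these rates. A user never visits a state twice, and a history may pass through a number of mutually incomparable states that is proportional to $T$. What helps is that the unknown rule also generates the design. Wherever the rule changes quickly it drives neighboring histories apart, and there is limited room for them to spread. As a result, the expected total variation of the choice probability along a history is at most $\log(T+1)$, for every monotone rule. Our lower bound comes from rules that use this allowance as efficiently as possible. A second example shows that the allowance is no longer limited when intensities may depend on the choices.

Section~\ref{sec2} describes the model and the predictors and reviews related work. The results are stated and discussed in Section~\ref{sec3}. Section~\ref{sec4} constructs the examples behind the lower bounds, and Section~\ref{sec5} lists questions that remain open. All proofs are in Section~\ref{sec6}.

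\section{Prediction of User Preference Probabilities\\ under Monotonicity Alone}\label{sec2}

\subsection{Setup and The Model}
A user makes $T\ge2$ choices $U_1,\dots,U_T\in\{0,1\}$ with intensities $W_1,\dots,W_T$. Throughout, the intensities are positive integers. The accumulated intensities of the two options are
\[
A_t=\sum_{i=1}^tU_iW_i,\qquad B_t=\sum_{i=1}^t(1-U_i)W_i .
\]
Let $\cH$ be the class of all functions $H:\{0,1,2,\dots\}^2\to[0,1]$ with
\[
H(a,b+1)\le H(a,b)\le H(a+1,b)\qquad\text{for all }a,b.
\]
We call its members \emph{monotone rules}. The model is that, for an unknown $H\in\cH$,
\begin{equation}\label{eq:model}
\Pp(U_{t+1}=1\mid U_1,W_1,\dots,U_t,W_t)=P_t:=H(A_t,B_t).
\end{equation}
The class $\cH$ contains the rules $H(a,b)=h(a/(a+b))$ of \cite{SBMR}, with $h$ non-decreasing and initial probability $H(0,0)\in[h(0),h(1)]$. It also contains the rules $(c+a)^\alpha/\{(c+a)^\alpha+(c+b)^\alpha\}$, $c,\alpha>0$, of \cite{DAGP}.

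There are $N$ independent and identically distributed users, indexed by superscripts. We call user $N$ the \emph{target} and the others the \emph{training users}. A predictor is a sequence $\hat P_0,\dots,\hat P_{T-1}$, where $\hat P_t$ may depend on the complete histories of the training users, on the history of the target up to time $t$, and on independent randomization. Its \emph{risk} at $H$ is
\[
\frac1T\sum_{t=0}^{T-1}\E_H\big|\hat P_t-P^{(N)}_t\big| .
\]
For equal intensities, $W_t\equiv1$, we write $\cR(N,T)$ for the infimum over predictors of the supremum of the risk over $\cH$.

\subsection{Estimation Methods}\label{sec:methods}
Estimating $H$ is a problem of bivariate isotonic regression. With $n$ independent observations on a square grid, the root mean squared error in such problems is of order $n^{-1/4}$ up to logarithmic factors \cite{CGS}. Higher dimensions, random designs and other partial orders are treated in \cite{HWCS,DZ}. These results concern designs that do not depend on the responses, whereas our design is built from the responses. A second related literature estimates or forecasts a sequence whose total variation is assumed to be small \cite{MvdG,BGZ,BW}, and cube-root rates are familiar there. In our problem no such bound is assumed, and it has to be derived from monotonicity.

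We use three predictors. The second and third are defined for equal intensities only. Any average for which the required observations do not exist is set to $0$.

The \emph{moving average} with window $\ell$ is the mean of the last $\ell$ choices of the target.

The \emph{state average} is the mean of $U^{(i)}_{t+1}$ over the training users with $A^{(i)}_t=A^{(N)}_t$.

The \emph{neighbor average} borrows the subsequent choices of users who resemble the target at time $t$. Put
\[
\Lambda=\log(e+T/N),\qquad \delta=\Big(\frac{\Lambda}{NT}\Big)^{1/4},\qquad M=\min(N,T),\qquad \theta_j=\frac{2^{18j}}{M}.
\]
The \emph{crowding} $\kappa$ of a user at time $t$ is the fraction of the $N$ users, itself included, that share its value of $A_t$. If $N\ge\sqrt T$, the user is put in class $0$ when $\kappa\le\theta_1$, and in class $j\ge1$ when $\theta_j<\kappa\le\theta_{j+1}$. If $N<\sqrt T$, all users are put in class $0$. Within each class, users are sorted by increasing $A_t$, with ties broken uniformly at random. When the target is in class $j$, set
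\begin{equation}\label{eq:tuning}
\ell=\Big\lceil\frac{2^{-j}\delta T}{\Lambda}\Big\rceil,\qquad k=\lceil2^{-j}\delta N\rceil,\qquad k'=\lceil2^{3j}\delta N\rceil,\qquad \tau=2^{3j}\delta .
\end{equation}
Let $Y_m$ be the mean of the choices at times $t+1,\dots,t+\ell$ of the $m$ users who immediately follow the target in its class. The prediction is the point of $[Y_k-\tau,Y_k+\tau]$ nearest to $Y_{k'}$. Thus a crowded state calls for more neighbors and a shorter time window. Checking a wide average against a narrow one is an idea taken from Lepski's method \cite{Lepski}.

\section{Theoretical Results}\label{sec3}

We work under one of two assumptions on the intensities. The second is a special case of the first. The letters $c$ and $C$ denote positive absolute constants whose values may change.

\begin{assumption}\label{a1}
Equation \eqref{eq:model} remains valid when the conditioning also includes the whole sequence $W_1,\dots,W_T$.
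\end{assumption}

\begin{assumption}\label{a2}
$W_t=1$ for all $t$.
\end{assumption}

Assumption~\ref{a1} says that the intensities do not react to the choices. They may depend on one another in any way. Our first result bounds the total movement of the choice probability.

\begin{theorem}\label{thm1}
Let the intensities be positive integers satisfying Assumption~\ref{a1}, and let $S_T=W_1+\dots+W_T$. For every $H\in\cH$,
\begin{equation}\label{eq:var}
\E\bigg[\exp\bigg(\sum_{t=0}^{T-1}|P_{t+1}-P_t|\bigg)\,\bigg|\,W_1,\dots,W_T\bigg]\le1+S_T .
\end{equation}
If $L=\E\log(1+S_T)$ is finite, the moving average with window $\lceil(T/L)^{2/3}\rceil$ has risk at most $C(L/T)^{1/3}$.
\end{theorem}

If the means of the intensities are bounded, then $L=O(\log T)$, and one history suffices for consistent prediction. This does not conflict with the observation of \cite{LGS} quoted above, because only the values of $H$ along the observed path are recovered. Our main result shows that the resulting rate is optimal for equal intensities, and determines how much the training users add.

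\begin{theorem}\label{thm2}
Under Assumption~\ref{a2}, for all $N\ge1$ and $T\ge2$,
\[
c\,\rho_{N,T}\le\cR(N,T)\le C\rho_{N,T},
\]
where
\[
\rho_{N,T}=\min\bigg\{\Big(\frac{\log T}{T}\Big)^{1/3},\ \Big(\frac{\log(e+T/N)}{NT}\Big)^{1/4},\ \Big(\frac TN\Big)^{1/2}\bigg\}.
\]
The upper bound is attained by one of the three predictors of Section~\ref{sec:methods}, selected using only $N$ and $T$.
\end{theorem}

There are three regimes. For $N\le(T/\log T)^{1/3}$, it is optimal in order to ignore the training users. For $N\ge T^3$, it is optimal in order to ignore monotonicity and estimate each state separately. In between, the rate is the $n^{-1/4}$ of bivariate isotonic regression with $n=NT$, multiplied by $\log^{1/4}(e+T/N)$. This factor is of order $\log^{1/4}T$ when $N$ is at most a fixed power of $T$ smaller than one, and it is bounded once $N\ge T$. Section~\ref{sec:streams} explains where it comes from.

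\begin{corollary}\label{cor}
Under Assumption~\ref{a2}, $cN^{-1/3}\le\sup_{T\ge2}\cR(N,T)\le CN^{-1/3}$. The lower bound holds at $T=\lceil N^{1/3}\rceil+1$.
\end{corollary}

So the exponent found in \cite{SBMR} is the best that monotonicity alone can guarantee uniformly in the horizon. The two criteria differ: \cite{SBMR} estimates $h$ at a fixed point, while we average the error along a history. Our lower bounds are for the full class $\cH$ and are not asserted for the subclass studied there.

The framework of \cite{SBMR} also allows the intensities to depend on the choices. Our last result shows that Theorem~\ref{thm1} cannot be extended that far.

\begin{theorem}\label{thm3}
Suppose that a choice has intensity $2$ if the chosen option trails the other by at least $2$ in accumulated intensity, and intensity $1$ otherwise. Then for all $N\ge1$ and $T\ge2$, every predictor has risk at least $1/(220\sqrt N)$ at some $H\in\cH$.
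\end{theorem}

Here the intensities are bounded and their mechanism is known. Yet for a fixed number of users, the minimax risk does not tend to zero as $T\to\infty$.

\section{Least Favorable Examples}\label{sec4}

\subsection{Thin Streams of Users}\label{sec:streams}
The rules behind Theorem~\ref{thm2} are modifications of the P\'olya urn $H_0(a,b)=(a+1)/(a+b+2)$, under which $A_t$ is uniform on $\{0,\dots,t\}$. When $N$ is much smaller than $T$, we let this urn spread the users out and then confine a fixed fraction of them to thin streams, one in each of about $K$ directions. Across each stream the rule has slope $\lambda/T$. A larger slope leaves room for faster perturbations in time, but it also widens the stream by a factor of about $e^{\lambda}$. Random fluctuations give a stream an initial width of about $\sqrt T$, and the available width is about $T/(\lambda K)$. With $K$ near $(NT/\lambda)^{1/4}$, this permits $\lambda$ of order $\log(T/N)$.

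We now give the construction. Fix a multiple $K\ge16$ of $4$, and numbers $\lambda\ge1$ and $0<\beta\le1/16$, with $24\lambda K\le T$. Put
\[
\varepsilon=\frac\beta K,\qquad d=\Big\lfloor\frac{T}{24\lambda K}\Big\rfloor,\qquad\text{so that}\qquad \frac{T}{48\lambda K}\le d\le\frac{T}{24\lambda K}.
\]

\emph{Sectors.} For a state $(a,b)$, write $t=a+b$ and $r=(a+1)/(t+2)$. The state lies in sector $i$ if $(i-1)/K<r\le i/K$. Sector $i$ is \emph{central} if $K/4<i\le3K/4$. Put $v_i=(i-\frac12)/K$, and define the \emph{offset} of a state relative to sector $i$ by
\[
y=a+1-v_i(t+2).
\]
States in the sector have $|y|\le(t+2)/(2K)$, and strict inequality implies membership.

\emph{Perturbations.} Starting at $\lceil T/2\rceil$, mark off as many consecutive blocks $\{t_n,\dots,t_n+4d-1\}$ as fit in $[T/2,T-1]$. Since $4d\le T/96$, there are at least $T/(16d)$ blocks. Let $\varphi$ be the piecewise linear function with values $0,d,0,-d,0$ at $0,d,2d,3d,4d$. Given signs $\sigma=(\sigma_{i,n})$, indexed by central sectors and blocks, put
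\[
w_i(t)=\beta\sigma_{i,n}\varphi(t-t_n)\quad\text{for $t$ in block $n$},
\]
and $w_i(t)=0$ outside the blocks.

\emph{Slopes.} We use one of two sequences $(\gamma_t)_{t\ge0}$.
\begin{enumerate}
\item[(a)] Take $\lambda=1$ and $\gamma_t=1/(t+2)$.
\item[(b)] Assume $9e^\lambda\sqrt T\le d$. Put $s_0=\lceil20K\sqrt T\rceil$ and
\[
\gamma_t=\max\Big\{\min\Big(\frac1{t+2},\frac{s_0}{(t+2)^2}\Big),\ \frac\lambda T\Big\}.
\]
\end{enumerate}
In case (b) we have $s_0\le21K\sqrt T\le T/(4\lambda)$. Hence $\gamma_t=1/(t+2)$ for $t+2\le s_0$, and $\gamma_t=\lambda/T$ for $t\ge T/2$. In both cases,
\begin{equation}\label{eq:gamma}
1\le\frac{\gamma_t}{\gamma_{t+1}}\le1+\frac3{t+2}\quad(t\ge0),\qquad
\frac{\lambda}{2T}\le\gamma_t\le\frac{2\lambda}T\quad(T/2\le t<T).
\end{equation}

\emph{The rules.} Let $\operatorname{clip}$ denote projection onto $[-1/(2K),1/(2K)]$. Define
\begin{equation}\label{eq:Hsigma}
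H_\sigma(a,b)=\begin{cases}v_i+\operatorname{clip}\big(\gamma_t(y-w_i(t))\big)&\text{in a central sector }i,\\ r&\text{in the other sectors.}\end{cases}
\end{equation}
At any time with $\gamma_t=1/(t+2)$ and no perturbation, this agrees with $H_0$.

\subsection{Intensities That Restore Ties}
For Theorem~\ref{thm3}, take signs $\sigma_0,\sigma_1,\dots$ and let
\begin{equation}\label{eq:tie}
\widetilde H_\sigma(a,b)=\begin{cases}3/5,&a>b,\\ 1/2+\sigma_a/(10\sqrt N),&a=b,\\ 2/5,&a<b.\end{cases}
\end{equation}
This is a monotone rule for every choice of signs. With equal intensities, a user drifts away from the diagonal and meets few of the signs. The intensities of Theorem~\ref{thm3} bring the user back to the diagonal repeatedly, each time at a new state.

\section{Conclusion}\label{sec5}

For two options and equal intensities, Theorem~\ref{thm2} determines the order of the best prediction error under monotonicity alone. For unequal intensities we have proved only the single-user upper bound of Theorem~\ref{thm1} and the obstruction of Theorem~\ref{thm3}. The optimal rate with many users under Assumption~\ref{a1} remains open. We have not treated real-valued intensities, more than two options, or confidence sets.

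\section{Proofs of the Theoretical Results}\label{sec6}

The first proof compares the probability of a path with that of its time reversal, a device familiar from fluctuation identities in statistical physics \cite{Crooks}.

\begin{proof}[Proof of Theorem~\ref{thm1}]
Condition on the intensities. A sequence $u\in\{0,1\}^T$ then determines states $z_0=(0,0),z_1,\dots,z_T$. Put
\[
(q_t,q'_t)=\begin{cases}\big(H(z_t),\,H(z_{t+1})\big),&u_{t+1}=1,\\ \big(1-H(z_t),\,1-H(z_{t+1})\big),&u_{t+1}=0.\end{cases}
\]
By Assumption~\ref{a1}, $u$ has probability $\prod_tq_t$. By monotonicity, $q'_t-q_t=|H(z_{t+1})-H(z_t)|$. Since $xe^{-x}$ increases on $[0,1]$, we have $q_te^{q'_t-q_t}\le q'_t$. The left side of \eqref{eq:var} is therefore at most $\sum_u\prod_tq'_t$.

Fix the endpoint $z_T$ and run a chain backwards from it. From $z_{t+1}$, the chain subtracts $W_{t+1}$ from the first coordinate with probability $H(z_{t+1})$, and from the second otherwise. It is killed if a coordinate becomes negative. The product $\prod_tq'_t$ is the probability that this chain retraces $u$. Hence the sequences with a given endpoint contribute at most $1$. There are at most $1+S_T$ endpoints, which proves \eqref{eq:var}.

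By Jensen's inequality, $\E\sum_t|P_{t+1}-P_t|\le L$. The variables $U_{s+1}-P_s$ are martingale differences of variance at most $1/4$. So for $t\ge\ell$, the moving average satisfies
\[
\E|\hat P_t-P_t|\le\frac1{2\sqrt\ell}+\E\sum_{s=t-\ell}^{t-1}|P_{s+1}-P_s| .
\]
Its risk is thus at most $\ell/T+1/(2\sqrt\ell)+\ell L/T$. Since $L\ge\log3>1$, the stated window gives the bound when $L\le T$. When $L>T$ the bound is trivial.
\end{proof}

We turn to Theorem~\ref{thm2}, and take $W_t\equiv1$ until its proof is complete. Put $\pi_t(x)=\Pp(A_t=x)$. Put $p_t(x)=H(x,t-x)$ for $0\le x\le t$, with $p_t(-1)=0$ and $p_t(t+1)=1$. For $0\le x\le t+1$, monotonicity gives $p_t(x-1)\le p_{t+1}(x)\le p_t(x)$. So the numbers $g_t(x)=p_t(x)-p_t(x-1)$ are non-negative, sum to $1$ over $x$, and satisfy
\begin{equation}\label{eq:step}
|P_{t+1}-P_t|\le g_t(A_{t+1}).
\end{equation}
The forward equation is
\begin{equation}\label{eq:forward}
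\pi_{t+1}(x)=(1-p_t(x))\pi_t(x)+p_t(x-1)\pi_t(x-1)=\E X_{t,x},
\end{equation}
where $X_{t,x}$ takes the values $\pi_t(x)$, $\pi_t(x-1)$ and $0$ with probabilities $1-p_t(x)$, $p_t(x-1)$ and $g_t(x)$.

Let $\Phi\ge0$ be concave on $[0,\infty)$ with $\Phi(0)=0$. As in the $H$-theorem for Markov chains \cite{Morimoto}, consider the Jensen gaps
\[
J_t(x)=\Phi(\E X_{t,x})-\E\Phi(X_{t,x})\ge0 .
\]
Since $\sum_x\E\Phi(X_{t,x})=\sum_x\Phi(\pi_t(x))$, the gaps telescope, and
\begin{equation}\label{eq:budget}
\sum_{t=0}^{T-1}\sum_xJ_t(x)\le\sum_x\Phi(\pi_T(x))\le\Phi'(0).
\end{equation}
The next two lemmas come from two choices of $\Phi$. The first bounds the variation that follows a visit to a state of small probability. Write $V_{t,\ell}=\sum_{s=t}^{t+\ell-2}|P_{s+1}-P_s|$.

\begin{lemma}\label{lem:sparse}
For $\theta\ge1/T$ and $\ell\ge1$,
\[
\sum_{t=0}^{T-\ell}\sum_x\min(\pi_t(x),\theta)\,\E[V_{t,\ell}\mid A_t=x]\le(\ell-1)\big(1+\log(\theta T)\big).
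\]
\end{lemma}

\begin{proof}
Take $\Phi=\min(\cdot,u)$ with $u>0$. If $\pi_{t+1}(x)\ge u$, then $J_t(x)\ge ug_t(x)$. From \eqref{eq:budget} and $\sum_xg_t(x)=1$ we obtain
\[
\sum_{t=0}^{T-1}\sum_xg_t(x)\mathbf 1\{\pi_{t+1}(x)\ge u\}\le\min(1/u,T).
\]
Integration over $u\in(0,\theta)$ gives
\begin{equation}\label{eq:truncated}
\sum_{t=0}^{T-1}\sum_xg_t(x)\min(\pi_{t+1}(x),\theta)\le1+\log(\theta T).
\end{equation}
The two coefficients in \eqref{eq:forward} sum to at most $1$. So one step of the chain sends a measure bounded by $\min(\pi_s,\theta)$ to a measure bounded by $\min(\pi_{s+1},\theta)$. With \eqref{eq:step}, this bounds the term of index $t$ in the lemma by $\sum_{s=t}^{t+\ell-2}\sum_xg_s(x)\min(\pi_{s+1}(x),\theta)$. Each $s$ occurs for at most $\ell-1$ values of $t$, so \eqref{eq:truncated} finishes the proof.
\end{proof}

The second lemma says that states of large probability lie in few intervals, on which the rule varies little.

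\begin{lemma}\label{lem:dense}
Let $4/T\le\theta\le1$. For each $t<T$, the set $\{x:\pi_t(x)\ge\theta\}$ is covered by $m_t\ge1$ disjoint, possibly empty, intervals on which the oscillations of $p_t$ sum to $\omega_t$, where
\[
\frac1T\sum_{t=0}^{T-1}m_t\le\frac7{\sqrt\theta},\qquad\frac1T\sum_{t=0}^{T-1}\omega_t\le\frac{10}{\sqrt{\theta T}} .
\]
\end{lemma}

\begin{proof}
Take $\Phi=1-\psi^2$ with $\psi(u)=(1-u/\theta)_+$, and put $E_t=\sum_xJ_t(x)$. By \eqref{eq:budget}, $\sum_tE_t\le2/\theta$. Since $\psi$ is convex and non-negative,
\[
J_t(x)=\E\big[\psi(X_{t,x})^2\big]-\psi(\E X_{t,x})^2\ge\operatorname{Var}\psi(X_{t,x}).
\]
Fix $t$. Let $\eta=(\theta T)^{-1/2}\le1/2$, let $\nu=\min(\pi_t/\theta,1)$, and let $I$ be the interval $\{x:\eta\le p_t(x)\le1-\eta\}$. Writing the variance as a sum over pairs of values gives
\begin{equation}\label{eq:energy}
J_t(x)\ge\eta^2\big(\nu(x)-\nu(x-1)\big)^2+\eta\,g_t(x)\nu(x)^2\qquad\text{if }x-1,x\in I .
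\end{equation}
Among the maximal subintervals of $I$ on which $\nu>1/2$, let $I_1,\dots,I_n$, from left to right, be those that contain a point with $\nu=1$. Their total cardinality is at most $2/\theta$. By the second term in \eqref{eq:energy}, the oscillations of $p_t$ on them sum to at most $4E_t/\eta$.

For $i<n$, the point just to the right of $I_i$ belongs to $I$ and has $\nu\le1/2$. So $\nu$ falls by at least $1/2$ in at most $|I_i|$ steps, and these steps are disjoint for different $i$. The first term in \eqref{eq:energy} and two uses of the Cauchy--Schwarz inequality give, for $n\ge1$,
\[
E_t\ge\sum_{i<n}\frac{\eta^2}{4|I_i|}\ge\frac{\eta^2\theta(n-1)^2}{8}.
\]
Add to $I_1,\dots,I_n$ the two intervals $\{p_t<\eta\}$ and $\{p_t>1-\eta\}$. This gives a cover with
\[
m_t\le3+\eta^{-1}\sqrt{8E_t/\theta},\qquad\omega_t\le2\eta+4E_t/\eta .
\]
By Jensen's inequality, the averages over $t$ are at most $3+4/\sqrt\theta$ and $10\eta$.
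\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm2}]
Theorem~\ref{thm1} gives the first term of $\rho_{N,T}$. Let $\kappa$ be the crowding of the target. Given $A_t^{(N)}=x$, the variable $N\kappa-1$ is binomial with parameters $N-1$ and $\pi_t(x)$. Therefore
\begin{equation}\label{eq:crowd}
\E[\kappa\mid A^{(N)}_t=x]\le\frac1N+\pi_t(x),\qquad\E[\kappa^{-1}\mid A^{(N)}_t=x]\le\frac1{\pi_t(x)} .
\end{equation}
Given all the states at time $t$, the state average has mean absolute error at most $(N\kappa)^{-1/2}$. By \eqref{eq:crowd}, $\E\kappa^{-1}\le t+1\le T$, so its risk is at most $(T/N)^{1/2}$. It remains to prove that $\cR(N,T)\le C\delta$.

\emph{Step 1: the error of $Y_m$.} Fix a class whose members have crowding at most $\theta$, where $\theta\ge1/T$. Let $\cC_t$ be the event that the target is in this class at time $t$. For $t\le T-\ell$, on $\cC_t$,
\begin{equation}\label{eq:decomp}
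|Y_m-P_t^{(N)}|\le D_m+Q_m+|\xi_m| .
\end{equation}
Here $D_m\ge0$ is the difference between the values of $P_t$ for the $m$-th follower of the target and for the target. The term $Q_m$ is the mean of $V^{(i)}_{t,\ell}$ over the $m$ followers. The term $\xi_m$ is the mean of $U^{(i)}_{s+1}-P^{(i)}_s$ over these followers and over $t\le s<t+\ell$. If there are fewer than $m$ followers, we put $D_m=1$ and $Q_m=\xi_m=0$.

The same quantities can be defined for every user. By exchangeability, the expectation of one of them for the target, restricted to $\cC_t$, equals $1/N$ times the expectation of its sum over the class. In the sum of the $D_m$, the users with $m$ followers contribute at most $m$ by telescoping, and at most $m$ users remain. The summands of $\xi_m$ are centered and orthogonal given the states and the ordering at time $t$. Hence
\begin{equation}\label{eq:Dxi}
\E[D_m;\cC_t]\le\frac{2m}N,\qquad\E[\xi_m^2;\cC_t]\le\frac1{4m\ell}.
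\end{equation}
Each user is among the $m$ followers of at most $m$ users, so $\E[Q_m;\cC_t]\le\E[V^{(N)}_{t,\ell};\cC_t]$. Given $A_t^{(N)}=x$, the event $\cC_t$ is independent of the future of the target. By \eqref{eq:crowd} and Markov's inequality, it has probability at most $\min(1,\theta/\pi_t(x))$. Lemma~\ref{lem:sparse} now yields
\begin{equation}\label{eq:Q}
\sum_{t=0}^{T-\ell}\E[Q_m;\cC_t]\le(\ell-1)\big(1+\log(\theta T)\big).
\end{equation}
The times $t>T-\ell$ contribute at most $(\ell-1)/T$ to the risk.

\emph{Step 2: the case $N<\sqrt T$.} Here $\Lambda\ge\frac12\log T$. If $\delta N<1$, then $\delta^3>\Lambda/T$, and the moving average already has risk at most $C\delta$. Otherwise use the neighbor average. There is one class, $k=k'\le2\delta N$, $k\ell\ge\delta^{-2}$, and the prediction is $Y_k$. Step 1 with $\theta=1$ bounds the risk by
\[
\frac{2k}N+\frac1{2\sqrt{k\ell}}+\frac{(\ell-1)(2+\log T)}T\le C\delta .
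\]

\emph{Step 3: the case $N\ge\sqrt T$.} We show that class $j$ contributes at most $C(j+1)2^{-j}\delta$ to the risk of the neighbor average. Summing over $j$ then completes the proof. Class $j$ can be occupied only if $2^{18j}\le M$, and then $\delta N\ge N^{1/4}\ge2^j$. So \eqref{eq:tuning} gives
\[
k\le2^{1-j}\delta N,\qquad k'\le2^{1+3j}\delta N,\qquad k\ell\ge4^{-j}\delta^{-2},\qquad k'\ell\ge4^{j}\delta^{-2}.
\]
Projection onto $[Y_k-\tau,Y_k+\tau]$ is a contraction whose range has length $2\tau$. Comparing $\hat P_t$ with the projection of $P^{(N)}_t$, and using \eqref{eq:decomp}, we get
\begin{align*}
|\hat P_t-P_t^{(N)}|&\le\big(|Y_k-P_t^{(N)}|-\tau\big)_++\min\big(|Y_{k'}-P_t^{(N)}|,2\tau\big)\\
&\le D_k+\frac{\xi_k^2}{\tau}+|\xi_{k'}|+Q_k+Q_{k'}+\min(D_{k'},2\tau).
\end{align*}
By \eqref{eq:Dxi}, the first three terms contribute at most $C2^{-j}\delta$. Next, $1+\log(\theta_{j+1}T)\le C(j+1)\Lambda$. By \eqref{eq:Q}, the terms $Q_k$ and $Q_{k'}$, together with the times $t>T-\ell$, contribute at most $C(j+1)2^{-j}\delta$. For $j=0$, the last term contributes at most $2k'/N\le4\delta$.

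It remains to treat the last term for $j\ge1$. Apply Lemma~\ref{lem:dense} with $\theta'=2^{14j}/M\in[4/T,1]$. Call a user \emph{stray} if it is in class $j$ and $\pi_t(A_t)<\theta'$. By \eqref{eq:crowd} and Markov's inequality, a given user is stray with probability at most $2\theta'/\theta_j=2^{1-4j}$.

Pair each member of the class with its $k'$-th follower. At most $k'$ members have no such follower. Each stray user belongs to at most two pairs. In every other pair, both users lie in the intervals of Lemma~\ref{lem:dense}. At most $k'(m_t-1)$ pairs join different intervals, since a cut between consecutive intervals is straddled by at most $k'$ pairs. For the pairs within a single interval, the values of $D_{k'}$ telescope to a total of at most $k'\omega_t$. By exchangeability,
\[
\E[\min(D_{k'},2\tau);\cC_t]\le\frac{k'}N\,(\omega_t+2\tau m_t)+8\tau2^{-4j}.
\]
By Lemma~\ref{lem:dense}, the average of the right side over $t$ is at most
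\[
2^{1+3j}\delta\big(10\cdot2^{-7j}+14\cdot2^{-4j}\delta\sqrt M\big)+8\cdot2^{-j}\delta\le C2^{-j}\delta\,\big(1+\delta\sqrt M\big).
\]
Finally, $\delta^4M^2=\Lambda\min(N,T)/\max(N,T)\le\log(e+1)$, so $\delta\sqrt M$ is bounded.
\end{proof}

The lower bounds follow Assouad's method; see \cite[Chapter 2]{Tsybakov}. We use two standard facts. First, the Kullback--Leibler divergence of a Bernoulli law with mean $p$ from one with mean $q$ is at most $(p-q)^2/\{q(1-q)\}$. Second, suppose that laws $\Pp$ and $\Pp'$ have divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$, and so
\begin{equation}\label{eq:two}
f,f'\ge0\ \text{ and }\ f+f'\ge\alpha\qquad\Longrightarrow\qquad\E f+\E'f'\ge\alpha/2 .
\end{equation}
The next three lemmas use the notation of Section~\ref{sec:streams}.

\begin{lemma}\label{lem:monotone}
Every rule $H_\sigma$ in \eqref{eq:Hsigma} belongs to $\cH$.
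\end{lemma}

\begin{proof}
On sector $i$, the values of $H_\sigma$ lie in $[(i-1)/K,i/K]$. Increasing $a$ increases $r$, and increasing $b$ decreases $r$. So it suffices to consider a step within one central sector. Let $u$ and $u'$ be the values of $y-w_i(t)$ before and after the step. We have $1/4<v_i<3/4$, and $w_i$ changes by at most $\beta\le1/16$. Thus $u'-u\ge3/16$ if $a$ increases, and $u'-u\le-3/16$ if $b$ increases.

Since $w_i(t)=0$ for $t<T/2$ and $|w_i|\le d$, we also have $|u|\le(t+2)/K\le(t+2)/16$. Now
\[
\gamma_{t+1}u'-\gamma_tu=\gamma_{t+1}\big\{(u'-u)-(\gamma_t/\gamma_{t+1}-1)u\big\}.
\]
By \eqref{eq:gamma}, the second term in braces is at most $3/16$ in absolute value. So the difference has the required sign, and clipping preserves it.
\end{proof}

Reversing one sign, or deleting all perturbations, changes $H_\sigma$ by at most $4\beta d\lambda/T\le\varepsilon/6$. The change occurs only in central sectors, where the rules take values in $[1/4,3/4]$. Hence
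\begin{equation}\label{eq:kl}
\text{each affected choice contributes at most $\varepsilon^2$ to the divergence.}
\end{equation}

Let $G_{i,n}$ be the event that the offset of a user relative to the central sector $i$ satisfies $|y|\le d$ at time $t_n$. On this event, $|y|\le5d<T/(4K)$ throughout block $n$, so the user stays in sector $i$. In particular, the events $G_{i,n}$ are disjoint for fixed $n$. Also $\gamma_t|y-w_i(t)|\le12d\lambda/T\le1/(2K)$, so no clipping occurs. Let $\sigma'$ be $\sigma$ with the sign $\sigma_{i,n}$ reversed. Since $\sum_{u=0}^{4d-1}|\varphi(u)|=2d^2$, on $G_{i,n}$ we have
\begin{equation}\label{eq:sep}
\sum_{t\text{ in block }n}|H_\sigma(A_t,B_t)-H_{\sigma'}(A_t,B_t)|\ge2\beta\cdot\frac\lambda{2T}\cdot2d^2\ge\frac{d\varepsilon}{24}.
\end{equation}

\begin{lemma}\label{lem:mass}
Assume $\varepsilon\sqrt T\le1/192$ in case \textup{(a)}, and $\varepsilon^2d\le1$ in case \textup{(b)}. Then for every $\sigma$ and $n$, at least $K/4$ central sectors satisfy $\Pp_\sigma(G_{i,n})\ge1/(48K)$.
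\end{lemma}

\begin{proof}
In case (a), deleting the perturbations gives the P\'olya urn, under which each $G_{i,n}$ has probability at least $2d/T\ge1/(24K)$. By \eqref{eq:kl} and Pinsker's inequality, the law of one history under $H_\sigma$ is within total variation distance $\varepsilon\sqrt T\le1/192$ of the P\'olya law. So at most $K/4$ of the $K/2$ disjoint events can lose probability $1/(48K)$ or more.

In case (b), fix any central sector $i$, and let $y_t$ be the offset at time $t$. Until time $t_*=s_0-2$ the process is the P\'olya urn. Therefore $|y_{t_*}|\le\sqrt T$ with probability at least $\sqrt T/s_0\ge1/(21K)$. For $t_*\le t\le T$, put
\[
\Gamma_t=\prod_{s=t_*}^{t-1}(1+\gamma_s),\qquad Z_t=\sum_{s=t_*}^{t-1}\frac{U_{s+1}-P_s}{\Gamma_{s+1}} .
\]
Since $\sum_{m\ge s_0}s_0/m^2\le1+1/s_0$, we have $1\le\Gamma_t\le3e^{\lambda(t-t_*)/T}$. Given the history at time $t_*$, the martingale $Z$ has variance at most $T/4$. By Doob's maximal inequality, $\max_t|Z_t|\le\sqrt T$ with conditional probability at least $3/4$. So with probability at least $1/(28K)$, both $|y_{t_*}|$ and $\max_t|Z_t|$ are at most $\sqrt T$.

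On this event we show by induction that, for $t_*\le t\le T$, the user is in sector $i$, no clipping occurs, and $|y_t|\le d$. This will prove the lemma. Suppose that these statements hold at all times $s$ with $t_*\le s<t$. At those times,
\[
y_{s+1}=(1+\gamma_s)y_s-\gamma_sw_i(s)+U_{s+1}-P_s .
\]
Since $\gamma_s=\lambda/T$ wherever $w_i(s)\ne0$, it follows that
\[
\frac{y_t}{\Gamma_t}=y_{t_*}+Z_t-\frac\lambda T\sum_{s=t_*}^{t-1}\frac{w_i(s)}{\Gamma_{s+1}} .
\]
The function $w_i$ sums to zero over each block, so its partial sums are at most $\beta d^2$ in absolute value. The weights $1/\Gamma_{s+1}\le1$ decrease. By summation by parts, the last term is at most $\lambda\beta d^2/T\le\varepsilon d\le\sqrt d\le\sqrt T$ in absolute value. Hence
\[
|y_t|\le9\sqrt T\,e^{\lambda(t-t_*)/T}\le d .
\]
The middle expression is convex in $t$. It is smaller than $(t+2)/(2K)$ at $t=t_*$ and at $t=T$, and hence in between. So the user is in sector $i$ at time $t$. Finally, either $\gamma_t\le1/(t+2)$ and $w_i(t)=0$, or $\gamma_t=\lambda/T$ and $|y_t-w_i(t)|\le2d$. In both cases there is no clipping.
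\end{proof}

\begin{lemma}\label{lem:assouad}
Assume the conditions of Lemma~\ref{lem:mass}, and that $\varepsilon^2d\,(1+N/K)\le1/64$. Then $\cR(N,T)\ge c\varepsilon$.
\end{lemma}

\begin{proof}
Fix a predictor, and let $G_{i,n}$ now refer to the target. Put
\[
\mathcal L_{i,n}(\sigma)=\E_\sigma\Big[\sum_{t\text{ in block }n}\big|\hat P_t-H_\sigma(A^{(N)}_t,B^{(N)}_t)\big|;\ G_{i,n}\Big].
\]
By disjointness, $\sum_{i,n}\mathcal L_{i,n}(\sigma)$ is at most $T$ times the risk at $H_\sigma$.

Fix $\sigma$ and $n$. The expected times that a user spends in the different sectors during block $n$ sum to $4d$, so at most $K/8$ of them exceed $32d/K$. By Lemma~\ref{lem:mass}, at least $K/8$ central sectors have both an expected time of at most $32d/K$ and $\Pp_\sigma(G_{i,n})\ge1/(48K)$.

Take such a sector $i$, and reverse $\sigma_{i,n}$ to obtain $\sigma'$. The two rules differ only in sector $i$ during block $n$, so the history of the target up to time $t_n$ has the same law under both. Condition on $G_{i,n}$, and consider the joint law of the training histories and of the target's history through block $n$. By \eqref{eq:kl} and the chain rule, the divergence of this law under $\sigma$ from that under $\sigma'$ is at most
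\[
\varepsilon^2\,(32dN/K+4d)\le1/2 .
\]
From \eqref{eq:two} and \eqref{eq:sep},
\[
\mathcal L_{i,n}(\sigma)+\mathcal L_{i,n}(\sigma')\ge\frac1{48K}\cdot\frac{d\varepsilon}{48}.
\]
Sum over these sectors and over the blocks, of which there are at least $T/(16d)$, and average over $\sigma$. Since reversing a sign preserves the uniform law of $\sigma$, the average of $\sum_{i,n}\mathcal L_{i,n}(\sigma)$ is at least $cT\varepsilon$. Lemma~\ref{lem:monotone} completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm2}]
Put $N_0=\lceil(T/\log T)^{1/3}\rceil$. Choose an absolute constant $T_0\ge384$ such that $N_0\le e^{-80}T$ for $T\ge T_0$.

If $T<T_0$, compare the constant rules $1/2+1/(4\sqrt{NT})$ and $1/2$. The divergence for all $NT$ choices is at most $1/4$. So \eqref{eq:two} gives $\cR(N,T)\ge c(NT)^{-1/2}\ge(c/T_0)(T/N)^{1/2}$. From now on let $T\ge T_0$.

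\emph{The range $N\ge T$.} Use case (a). Let $K$ be the largest multiple of $4$ not exceeding $\min\{(NT)^{1/4},T/24\}$, so that $16\le K\le\sqrt N$. Take $\beta=K^2/(192\sqrt{NT})\le1/192$. Then $\varepsilon=K/(192\sqrt{NT})$, so $\varepsilon\sqrt T\le1/192$ and
\[
\varepsilon^2d\,\Big(1+\frac NK\Big)\le\varepsilon^2\cdot\frac TK\cdot\frac{2N}K=\frac2{192^2}.
\]
Lemma~\ref{lem:assouad} gives $\cR(N,T)\ge c\min\{(NT)^{-1/4},(T/N)^{1/2}\}$. This suffices, because $\Lambda<2$ in this range.

\emph{The range $N_0\le N\le e^{-80}T$.} Use case (b) with $\beta=1/16$ and $\lambda=\frac18\log(T/N)\ge10$. Let $K$ be the smallest multiple of $4$ that is at least $(NT/\lambda)^{1/4}$. Since $NT/\lambda\ge e^{8\lambda}/\lambda$, we have $16\le K\le2(NT/\lambda)^{1/4}$. As $e^\lambda\ge864\lambda$,
\[
\frac T{24\lambda K}\ge\frac{\sqrt T\,e^{2\lambda}}{48\lambda}\ge18e^\lambda\sqrt T .
\]
So $d\ge9e^\lambda\sqrt T$, as case (b) requires.

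Next, $T\le16\lambda N^3$. This is clear if $N\ge\sqrt T$. Otherwise it follows from $\lambda\ge\frac1{16}\log T$ and $N\ge N_0$. Consequently $K\le4N$, and
\[
\varepsilon^2d\,\Big(1+\frac NK\Big)\le\frac{\beta^2}{K^2}\cdot\frac T{24\lambda K}\cdot\frac{5N}K\le\beta^2\le\frac1{64}.
\]
Lemma~\ref{lem:assouad} gives $\cR(N,T)\ge c/K\ge c\{\Lambda/(NT)\}^{1/4}$.

\emph{The remaining values of $N$.} A predictor may ignore training users, so $\cR(N,T)$ is non-increasing in $N$. For $N<N_0$ we get $\cR(N,T)\ge\cR(N_0,T)\ge c(\log T/T)^{1/3}$. For $e^{-80}T<N<T$ we get $\cR(N,T)\ge\cR(T,T)\ge cT^{-1/2}$, while $\rho_{N,T}\le CT^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $T\le N^{1/3}$, the third term of $\rho_{N,T}$ is at most $N^{-1/3}$. If $T\ge N^{1/3}$, the second term is at most $CN^{-1/3}$, because $T^{-1}\log(e+T/N)$ decreases in $T$. At $T=\lceil N^{1/3}\rceil+1$, all three terms are at least $cN^{-1/3}$.
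\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Use the rules \eqref{eq:tie}, and put $\zeta=1/(10\sqrt N)$. Whatever the signs, $\Delta_t=|A_t-B_t|$ is a Markov chain. It moves from $0$ to $1$. From $x\ge1$, it moves to $x+1$ with probability $3/5$ and to $\max(x-2,0)$ with probability $2/5$.

Let $f(0)=0$ and $f(x)=5x+5$ for $x\ge1$. From every $x\ge1$, the expected change of $f(\Delta_t)$ is at most $-1$. So the mean return time to $0$ is at most $1+f(1)=11$. By Wald's identity, the expected number of times $t<T$ with $\Delta_t=0$ is at least $T/11$. A user visits each state at most once. If $F_a$ is the event that the target visits $(a,a)$ before time $T$, we thus have $\sum_a\Pp_\sigma(F_a)\ge T/11$.

Reversing $\sigma_a$ changes neither the probability of $F_a$ nor the conditional law of the target's history up to that visit. It affects at most one choice of each training user, so the divergence for the training histories is at most $N(2\zeta)^2/(6/25)\le1/2$. By \eqref{eq:two}, the expected errors at $(a,a)$ under the two rules sum to at least $\zeta\,\Pp_\sigma(F_a)$. Summing over $a$ and averaging over independent uniform signs shows that the average risk is at least $\zeta/22=1/(220\sqrt N)$.
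\end{proof}

\begin{thebibliography}{99}

\bibitem{BW} D. Baby and Y.-X. Wang. Online forecasting of total-variation-bounded sequences. \emph{Advances in Neural Information Processing Systems} 32, 2019.

\bibitem{BGZ} O. Besbes, Y. Gur and A. Zeevi. Non-stationary stochastic optimization. \emph{Oper. Res.} 63 (2015), 1227--1244.

\bibitem{CGS} S. Chatterjee, A. Guntuboyina and B. Sen. On matrix estimation under monotonicity constraints. \emph{Bernoulli} 24 (2018), 1072--1100.

\bibitem{Crooks} G. E. Crooks. Nonequilibrium measurements of free energy differences for microscopically reversible Markovian systems. \emph{J. Stat. Phys.} 90 (1998), 1481--1487.

\bibitem{DAGP} J.-L. Deneubourg, S. Aron, S. Goss and J. M. Pasteels. The self-organizing exploratory pattern of the Argentine ant. \emph{J. Insect Behav.} 3 (1990), 159--168.

\bibitem{DZ} H. Deng and C.-H. Zhang. Isotonic regression in multi-dimensional spaces and graphs. \emph{Ann. Statist.} 48 (2020), 3672--3698.

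\bibitem{HWCS} Q. Han, T. Wang, S. Chatterjee and R. J. Samworth. Isotonic regression in general dimensions. \emph{Ann. Statist.} 47 (2019), 2440--2471.

\bibitem{HLS} B. M. Hill, D. Lane and W. Sudderth. A strong law for some generalized urn processes. \emph{Ann. Probab.} 8 (1980), 214--226.

\bibitem{LGS} L. C. Le Goff and P. Soulier. Parameter estimation of a two-colored urn model class. \emph{Int. J. Biostat.} 13 (2017), 20160029.

\bibitem{Lepski} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35 (1990), 454--466.

\bibitem{MvdG} E. Mammen and S. van de Geer. Locally adaptive regression splines. \emph{Ann. Statist.} 25 (1997), 387--413.

\bibitem{MRS} K. Maulik, P. Roy and T. Sadhukhan. Asymptotic properties of generalized elephant random walks. arXiv:2406.19383.

\bibitem{Morimoto} T. Morimoto. Markov processes and the $H$-theorem. \emph{J. Phys. Soc. Japan} 18 (1963), 328--331.

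\bibitem{SBMR} T. Sadhukhan, M. Banerjee, K. Maulik and P. Roy. A statistical framework for learning preferences from the past. arXiv:2605.10042, 2026.

\bibitem{Tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\end{document}
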